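# Pricing from a Few Weighted Averages: The Exact Per-Period Regret Exponent When Market Changes Do Not Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that tracks a jumping market with one sliding window or one forgetting factor can guarantee regret of order $\sqrt\epsilon$, where $\epsilon$ bounds the probability of a change (den Boer, 2013). We determine how much is gained when the price may be any function of $m$ linear statistics of the sales data, with deterministic weights. We assume linear demand with known slope, a bounded market, sub-Gaussian noise, and that any $k$ given periods all bring a change with probability at most $\epsilon^k$. For fixed $m$, the smallest worst-case expected regret in a period is $\epsilon^{1-1/a_m}$ up to logarithmic factors. Here $a_1,a_2,\ldots=2,3,4,6,9,14,21,\ldots$ grows like $(3/2)^m$. The rate is attained by $m$ sliding windows with a singular weight function. For the long-run average regret we show that the optimal exponent lies between $1-1/a_m$ and $1-2^{-m}$, and equals the latter if the pricing rule is told the dates of past changes.

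**Keywords:** dynamic pricing, changing market, linear statistics, minimax regret

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

A price manager usually sees the sales history through a few summaries, such as moving averages over different horizons. Den Boer (2013) studies the case of one summary. In his model, demand is the sum of an unobserved market process, a known function of the price, and noise. The firm estimates the market with a forgetting factor or a sliding window, and prices as if the estimate were exact.

His Proposition 5 concerns a bounded market that changes with probability at most $\epsilon$ per period. A window of length $N$ then has regret of order $1/N+\epsilon N$, and the best choice of $N$ gives $\sqrt\epsilon$. No policy can do better than order $\epsilon$, because the firm may be surprised in the period of a change. This leaves the question of how much of the gap can be closed with two, three or ten summaries.

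It is natural to give each time scale its own window. Then $m$ windows divide the range from $1$ to $1/\epsilon$ into about $m$ parts, and the exponent should fall short of one by about $1/m$. We show that ordinary windows indeed have this limitation. With differently weighted windows, however, the shortfall is *exponentially* small in $m$, provided that changes do not cluster. A long window can be made sensitive to changes at all shorter time scales, so that the windows work together to explain a recent change.

### 1.2 Contributions

Define integers by

$$a_0=1,\qquad a_m=1+\Big\lceil \frac{a_0+\dots+a_{m-1}}{2}\Big\rceil . \tag{1}$$

Our results concern fixed $m$, small $\epsilon$, linear demand with known slope, a bounded market and sub-Gaussian noise. Unless stated otherwise, changes satisfy the non-clustering condition (3) below.

- (i) We construct a policy that prices from $m$ weighted sliding windows. After an initial phase, its expected regret in every period is $O(\epsilon^{1-1/a_m}\log^{2m}(1/\epsilon))$.
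- (ii) We prove that no $m$ linear statistics with deterministic weights give a per-period guarantee of smaller order than $\epsilon^{1-1/a_m}$, whatever the pricing rule.
- (iii) For the long-run average regret we prove the lower bound $\epsilon^{1-2^{-m}}$. It is sharp up to logarithms if the pricing rule is told the dates of past changes. Without these dates we do not determine the exact long-run exponent for $m\ge2$.
- (iv) Under either criterion, regret $O(\epsilon^{1-\gamma})$ therefore takes $\Theta(\log(1/\gamma))$ statistics. With ordinary windows, or with clustering allowed, a per-period guarantee of this order takes $\Omega(1/\gamma)$.

### 1.3 Comparison to Relevant Literature

The two ends of our problem are well studied. Linear estimators are suboptimal for signals with jumps (Donoho and Johnstone, 1998), and Baby and Wang (2019) carry this over to forecasting under a total variation constraint. For unrestricted forecasters facing $S$ changes in $T$ periods, Gafni et al. (2026) obtain cumulative squared error of order $(S+1)\log T$, with a nearly matching lower bound. Their method scans all candidate change dates since its last restart, and they also suggest a grid of logarithmically many candidates. Neither line of work determines what a nonlinear function of a fixed number of linear statistics can achieve.

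In online convex optimization, Hazan and Seshadhri (2009) combine $O(\log T)$ learners with different memory lengths. Lu and Hazan (2022) use $O(\gamma^{-1}\log\log T)$ learners at the price of a factor $T^\gamma$ in the regret. These algorithms handle adversarial data and keep additional data-dependent weights, so they lie outside our class. Ran-Milo et al. (2026) bound from below the number of filters needed to predict a linear dynamical system, for predictors that combine the filters linearly. To our knowledge the exponents $1-1/a_m$ are new.

Several of our tools are classical. Recovering a step function from a few moments is a form of Prony's method; see Ettinger et al. (2007). Lemma 1 is a quantitative Budan–Fourier argument, of the kind used for variation-diminishing kernels (Karlin, 1968). Selecting the simplest explanation consistent with the data follows Lepskii (1990). The lower bounds use Le Cam's two-point method (Tsybakov, 2009). Splitting a null vector into two sparse signals is standard in compressed sensing (Cohen et al., 2009). Here the split must balance probabilities rather than numbers of jumps, and this produces (1).

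### 1.4 Organization of the Paper

Section 2 describes the model and the estimators. Section 3 presents the policy and the bounds, and Section 4 illustrates them. Section 5 lists open questions. The proofs are in Section 6.

## 2 Model Primitives

### 2.1 Model Description

In period $t$ the firm charges $p_t\in[p_l,p_h]$ and observes demand $M(t)-bp_t+\xi_t$. The slope $b>0$ is known, so the firm in effect observes

$$y_t=M(t)+\xi_t .$$

The market $M(t)$ takes values in a known interval $\mathcal M=[\mu-d/2,\mu+d/2]\subset[2bp_l,2bp_h]$, with $d>0$. Market and noise are adapted to a filtration $(\mathcal F_t)$, and for a known $\sigma>0$,

$$E[e^{\theta\xi_t}\mid\mathcal F_{t-1}]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in\mathbb R. \tag{2}$$

For every $k\ge 1$ and all distinct periods $t_1,\dots,t_k$, we assume

$$P\big(M(t_i+1)\ne M(t_i)\text{ for }i=1,\dots,k\big)\le\epsilon^k . \tag{3}$$

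A pair of market and noise processes with these properties is *admissible*. The two processes may be dependent.

The optimal price is $M(t)/(2b)$. With $K_0=1/(4b)$, the expected revenue loss of a policy $\Phi$ in period $t$ is

$$\mathrm{Regret}_t(\Phi)=K_0\,E\big[(2bp_t-M(t))^2\big].$$

We write $\mathrm{WorstRegret}(\Phi,t)$ for the supremum of this quantity over admissible pairs. For a given pair, we also use

$$\mathrm{LongRunAverageRegret}(\Phi)=\limsup_{T\to\infty}\frac1{T-1}\sum_{t=2}^T\mathrm{Regret}_t(\Phi).$$

### 2.2 Estimation of Market Process

A policy has *order $m$* if

$$p_t=f_t\big(W_t\,(y_{t-1},\dots,y_1)^\top\big),$$

where $W_t$ is a deterministic $m\times(t-1)$ matrix and $f_t$ is any measurable pricing rule. Both may depend on $t$, $\epsilon$ and the model parameters. The policies $\Phi_\lambda$ and $\Phi_N$ of den Boer (2013) have order one.

Our policy uses weighted sliding windows. A *profile* of length $N$ is a function $x$ on $(0,N]$ that is constant on each interval $(s-1,s]$. It has a *jump* at lag $\tau\in\{1,\dots,N-1\}$ if $x(\tau)\neq x(\tau+1)$. In period $t>N$, the data form the profile $Y_t(u)=y_{t-\lceil u\rceil}$. For real $n\in(0,N]$, put

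$$A_n[x]=\frac1n\int_0^n\kappa(u/n)\,x(u)\,du,\qquad \kappa(v)=\frac{(\log(1/v))^{m-1}}{2^m(m-1)!\,\sqrt v}. \tag{4}$$

The function $\kappa$ integrates to one on $(0,1]$. Thus $A_n[Y_t]$ is a weighted average of the last $\lceil n\rceil$ observations.

**Remark 1.** A change at lag $\tau\ll n$ moves an ordinary average by a fraction $\tau/n$ of its size. It moves $A_n$ by a fraction of at least $\sqrt{\tau/n}$. The standard deviation of $A_n$ is still of order $n^{-1/2}$, up to logarithms. A long weighted window therefore registers a recent change almost as clearly as a window of length $\tau$ does.

### 2.3 Discussion of Model Assumptions

Proposition 5 of den Boer (2013) assumes (3) for $k=1$ only. The full condition holds whenever the conditional probability of a change, given the market's own past, is at most $\epsilon$. In particular it holds in the model of price-changing competitors in Section 4.2 of that paper. It does not restrict the sizes of the changes. Proposition 1 below shows that the case $k=1$ is not enough for our upper bound.

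Condition (2) is stronger than the variance bound in den Boer (2013). Our lower bounds use independent Gaussian noise, so they apply under the variance bound as well.

The order of a policy counts the numbers that reach the pricing rule. It is not a measure of storage, since a sliding window needs the observations inside the window.

## 3 Hedging with Several Statistics

Throughout, $m\ge1$ is fixed, $L=\log(1/\epsilon)$, and $\epsilon$ is sufficiently small in terms of $m$. Positive constants $c,C$ depend only on $m,b,d,\sigma$.

### 3.1 Performance Bound for the Weighted-Window Policy

Set

$$\rho=\epsilon^{-1/a_m},\qquad n_i=\epsilon^{-1}\rho^{-a_i}\quad(0\le i\le m),\qquad N=\lceil n_0\rceil,\qquad \eta=4\sigma L^m .$$

Then $n_0>n_1>\dots>n_m=1$.

A set of lags $S\subset\{1,\dots,N-1\}$ *covers* an index set $I\subset\{0,\dots,m-1\}$ if it contains distinct lags $\tau_i$, $i\in I$, with $\tau_i<n_i$. Let $w(S)$ be the largest value of $\sum_{i\in I}a_i$ over the index sets that $S$ covers. The *score* of $S$ is

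$$\chi(S)=\max\Big\{\frac1{\min(S\cup\{N\})},\ \epsilon\rho^{1+w(S)}\Big\}.$$

A pattern of changes has a high score if it contains a very recent change or is improbable.

**Weighted-window policy $\Phi^{(m)}$**

*Initialization:* Charge $\mu/(2b)$ in periods $1,\dots,N$.

For all $t>N$:

*Estimation:* Say that $S$ *fits* if some $\mathcal M$-valued profile $x$, with all its jumps in $S$, satisfies
$$|A_{n_i}[x]-A_{n_i}[Y_t]|\le\eta/\sqrt{n_i}\qquad(i=0,\dots,m-1).$$
Select a fitting set of least score, breaking ties in a fixed order. Let $\hat M(t)$ be the least value of $x(1)$ among the profiles that make this set fit. If no set fits, let $\hat M(t)=\mu$.

*Pricing:* Charge $p_t=\hat M(t)/(2b)$.

The data enter only through $m$ weighted averages, so this policy has order $m$.

**Theorem 1.** *For all $t>1/\epsilon$,*

$$\mathrm{WorstRegret}(\Phi^{(m)},t)\le C L^{2m}\epsilon^{1-1/a_m}.$$

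*The same bound holds for the long-run average regret of $\Phi^{(m)}$ under every admissible pair.*

The proof shows that two profiles with nearly equal weighted averages, but clearly different current values, must cross each other at many time scales. Every crossing requires a jump of one of the two profiles. One of them therefore carries at least half of the total weight of these crossings, which makes it improbable.

**Remark 2.** The proof bounds the mean squared error of $\hat M(t)$. Theorem 1 thus extends to any known price-dependent part of demand for which pricing at an estimate $M'$ loses at most $K_0(M-M')^2$. This is inequality (24) of den Boer (2013).

### 3.2 Lower Bounds

The exponent in Theorem 1 cannot be improved.

**Theorem 2.** *For every policy $\Phi$ of order $m$ and every $t>1/\epsilon$,*

$$\mathrm{WorstRegret}(\Phi,t)\ge c\,\epsilon^{1-1/a_m}.$$

*This holds even if the noise is i.i.d. Gaussian and independent of the market, and the market can change only on dates selected independently with probability $\epsilon$.*

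The market in this proof is tailored to the policy and the period, and the sizes of its changes depend on all the selected dates. The next theorem uses one market for all policies and periods. It also allows *announced dates*, by which we mean that $f_t$, but not $W_t$, may depend on the dates of all past changes.

**Theorem 3.**

*(i) There is an admissible pair, with i.i.d. Gaussian noise independent of the market, under which every policy $\Phi$ of order $m$, with or without announced dates, satisfies*

$$\mathrm{LongRunAverageRegret}(\Phi)\ge c\,\epsilon^{1-2^{-m}}.$$

*(ii) With announced dates, some policy $\Phi$ of order $m$ has $\mathrm{WorstRegret}(\Phi,t)\le CL^{2m}\epsilon^{1-2^{-m}}$ for all $t>1/\epsilon$.*

For $m=1$, part (i) shows that the order $\sqrt\epsilon$ in den Boer's Proposition 5 cannot be improved by other weights or by a non-myopic pricing rule.

To see how fast $a_m$ grows, let $D_m=2+a_0+\dots+a_{m-1}$. Then

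$$D_0=2,\qquad a_m=\lceil D_m/2\rceil,\qquad D_{m+1}=\lceil 3D_m/2\rceil.$$

This recursion is known from the Josephus problem (Odlyzko and Wilf, 1991). It gives $D_{m+1}\ge\frac32D_m$ and $D_{m+1}+1\le\frac32(D_m+1)$, so

$$(3/2)^m\le a_m\le(3/2)^{m+1}.$$

The three theorems now yield the following.

**Corollary 1.** *Fix $\gamma\in(0,1/2]$, and let dates be unannounced.*

*(i) The least order that allows $\sup_{t>1/\epsilon}\mathrm{WorstRegret}(\Phi,t)=O(\epsilon^{1-\gamma})$ as $\epsilon\to0$ differs from $\log_{3/2}(1/\gamma)$ by at most one.*

*(ii) The least order that allows worst-case long-run average regret $O(\epsilon^{1-\gamma})$ lies between $\log_2(1/\gamma)$ and $\log_{3/2}(1/\gamma)+1$.*

### 3.3 The Role of the Weights and of Non-Clustering

The exponential convergence is lost if we use ordinary windows or allow changes to cluster.

**Proposition 1.** *Let $\Phi$ have order $m$, and let $t>1/\epsilon$.*

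*(i) If each statistic is an unweighted average of the most recent observations, then $\mathrm{WorstRegret}(\Phi,t)\ge c\,\epsilon^{1-1/(2m+1)}$.*

*(ii) If (3) is required only for $k=1$, then the worst-case regret in period $t$ is at least $c\,\epsilon^{1-1/(m+1)}$, for any weights.*

## 4 Illustration

The optimal per-period exponents are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $1-1/a_m$ | 1/2 | 2/3 | 3/4 | 5/6 | 8/9 | 13/14 | 20/21 | 30/31 |

The simple pattern of the first three entries breaks at $m=4$. The four windows then have lengths $\epsilon^{-5/6},\epsilon^{-4/6},\epsilon^{-3/6},\epsilon^{-2/6}$. Even the shortest may contain a change with probability of order $\epsilon^{2/3}$, which far exceeds the regret. The policy must therefore usually price well when *all* its windows contain outdated data.

To defeat all four windows, two market histories must have jumps at all four scales between them. The weights $1,2,3,4$ split at best as $1+4=2+3$. Each history then has probability of order $\epsilon^{5/6}$.

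Since $a_{10}=70$ and $a_{11}=105$, a per-period guarantee $O(\epsilon^{0.99})$ takes exactly 11 statistics. By Proposition 1 it takes at least 50 ordinary windows, and at least 99 statistics of any kind if changes may cluster. These comparisons are asymptotic. For moderate $\epsilon$ the factor $L^{2m}$ in Theorem 1 is large.

## 5 Conclusion and Future Research

With unclustered changes and sub-Gaussian noise, each additional linear statistic removes about one third of the remaining gap between the optimal per-period exponent and one. Sliding windows suffice for this, if they are suitably weighted.

The main open question is the exact long-run average exponent without announced dates, for $m\ge2$. We also do not know the correct logarithmic factors, or the exponents when the noise has only a finite variance. Finally, our pricing rule searches over sets of change dates, and we have not tried to make this search efficient.

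## 6 Proofs

We use three choices of increasing integers $1=\alpha_0<\dots<\alpha_m$, namely $\alpha_i=a_i$, $\alpha_i=2^i$ and $\alpha_i=i+1$. In each case we put

$$\rho=\epsilon^{-1/\alpha_m},\qquad \epsilon n_i=\rho^{-\alpha_i},\qquad N=\lceil n_0\rceil. \tag{5}$$

We take $\epsilon$ so small that $\rho\ge4$. Then $n_m=1$, $n_i\ge4n_{i+1}$, $L\ge1$ and $\epsilon(N+1)\le1/2$.

### 6.1 Proof of Theorem 1

**Lemma 1.** *There is a constant $C_1$, depending only on $m$, with the following property. Let $0\le j\le m-1$, $\beta>0$ and $1\le\tau\le N$. Let $x$ be a profile that is constant on $(0,\tau]$, and suppose that*

$$|A_{n_i}[x]|\le\beta/\sqrt{n_i}\quad(i=0,\dots,j),\qquad |x(1)|\sqrt{\min\{\tau,n_j\}}>C_1\beta .$$

*Then the set of jumps of $x$ covers $\{0,\dots,j\}$.*

*Proof.* We may assume $x(1)>0$. For $z\le\log N$, the substitution $u=e^\zeta$ in (4) gives

$$H(z):=e^{z/2}A_{e^z}[x]=\frac1{2^m(m-1)!}\int_{-\infty}^z(z-\zeta)^{m-1}e^{\zeta/2}x(e^\zeta)\,d\zeta .$$

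So $H$ has $m-1$ continuous derivatives, and $H^{(m-1)}$ is an indefinite integral of

$$H^{(m)}(z):=2^{-m}e^{z/2}x(e^z).$$

Let $z_i=\log n_i$ and $z_*=\log\min\{\tau,n_j\}\in[0,z_j]$. Then $|H(z_i)|\le\beta$ for $i\le j$, and $H(z)=x(1)e^{z/2}$ for $z\le z_*$.

Let $Q$ be the polynomial of degree at most $j$ with

$$Q(z_i)=H(z_i)+(-1)^{j-i}\beta\qquad(i=0,\dots,j).$$

These values are at most $2\beta$ in modulus, and the rescaled nodes $z_i/L=1-\alpha_i/\alpha_m$ do not depend on $\epsilon$. Since $L\ge1$, Lagrange's formula gives $|Q^{(k)}|\le C_0\beta$ on $[0,L]$ for all $k\ge0$, with $C_0$ depending only on $m$.

Take $C_1=2^mC_0$ and put $F=H-Q$. Then

$$F^{(k)}(z_*)=2^{-k}x(1)e^{z_*/2}-Q^{(k)}(z_*)>0\qquad(k=0,\dots,m-1). \tag{6}$$

Also $F^{(m)}=H^{(m)}$, because $Q$ has degree less than $m$.

We claim that for each $k=0,\dots,m$ there are points $z_*<\zeta_j<\dots<\zeta_0$ such that

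$$\zeta_i\le z_i,\qquad \operatorname{sign}F^{(k)}(\zeta_i)=(-1)^{j-i+1}\qquad(i=0,\dots,j).$$

For $k=0$ take $\zeta_i=z_i$. Here $z_*<z_j$, because $F(z_*)>0>F(z_j)$.

Suppose the claim holds for some $k<m$, and write $\zeta_{j+1}=z_*$. By (6), each difference $F^{(k)}(\zeta_i)-F^{(k)}(\zeta_{i+1})$ has sign $(-1)^{j-i+1}$. This difference is the integral of $F^{(k+1)}$ over $(\zeta_{i+1},\zeta_i)$. So $F^{(k+1)}$ takes that sign somewhere in this interval, which proves the claim for $k+1$.

For $k=m$, the claim says that $x$ alternates in sign at the points $e^{z_*}<e^{\zeta_j}<\dots<e^{\zeta_0}$. With $\zeta_{j+1}=z_*$, the profile therefore has a jump in each of the disjoint intervals $[e^{\zeta_{i+1}},e^{\zeta_i})$. Since $e^{\zeta_i}\le n_i$, these jumps cover $\{0,\dots,j\}$. ∎

We now prove the theorem in three steps, with $\alpha_i=a_i$. Fix $t>1/\epsilon$. Let $x(u)=M(t-\lceil u\rceil)$ be the true profile, and let $S$ be its set of jumps.

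**Step 1: the noise.** For $1\le n\le n_0$, let $\omega_s$ be the weight of $y_{t-s}$ in $A_n[Y_t]$. From (4),

$$\omega_1=\frac1{\sqrt n}\sum_{k<m}\frac{(\frac12\log n)^k}{k!}\le\frac{\sqrt e\,L^{m-1}}{\sqrt n},\qquad \omega_s\le\frac{L^{m-1}}{\sqrt{n(s-1)}}\quad(2\le s\le\lceil n\rceil).$$

Hence $\sum_s\omega_s^2\le5L^{2m-1}/n$. By (2) and the Chernoff bound,

$$P\big(|A_{n_i}[Y_t]-A_{n_i}[x]|>\eta/\sqrt{n_i}\big)\le2\exp\Big(-\frac{\eta^2}{10\sigma^2L^{2m-1}}\Big)\le2\epsilon .$$

Let $G$ be the event that none of these $m$ deviations occurs and that $M(t)=M(t-1)$. Then $P(G^c)\le(2m+1)\epsilon$.

**Step 2: the error on $G$.** On $G$ the set $S$ fits. The policy therefore selects a set $S'$ with $\chi(S')\le\chi(S)$, and a corresponding profile $x'$ with $x'(1)=\hat M(t)$.

The difference $x-x'$ has all its jumps in $S\cup S'$, and $|A_{n_i}[x-x']|\le2\eta/\sqrt{n_i}$ for all $i<m$. It is constant on $(0,\tau]$, where $\tau=\min(S\cup S'\cup\{N\})$. By the definition of the score, $1/\tau\le\chi(S)$.

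Let $j\in\{0,\dots,m\}$ be the largest integer such that $S\cup S'$ covers $\{0,\dots,j-1\}$. This index set splits into a part covered by $S$ and a part covered by $S'$. Since the weights are integers,

$$\max\{w(S),w(S')\}\ge\Big\lceil\frac{a_0+\dots+a_{j-1}}2\Big\rceil=a_j-1. \tag{7}$$

Thus $\chi(S)=\max\{\chi(S),\chi(S')\}\ge\epsilon\rho^{a_j}=1/n_j$.

If $j<m$, the jumps of $x-x'$ do not cover $\{0,\dots,j\}$. Lemma 1, with $\beta=2\eta$, gives

$$(x(1)-x'(1))^2\le\frac{4C_1^2\eta^2}{\min\{\tau,n_j\}}\le4C_1^2\eta^2\chi(S).$$

If $j=m$, then $\chi(S)\ge1$, so $(x(1)-x'(1))^2\le d^2\chi(S)$. In both cases,

$$(\hat M(t)-M(t))^2\le CL^{2m}\chi(S)\quad\text{on }G. \tag{8}$$

**Step 3: the expected score.** For any index set $I$, condition (3) and a union bound over the lags give

$$P(S\text{ covers }I)\le\prod_{i\in I}\epsilon n_i=\rho^{-\sum_{i\in I}\alpha_i}.$$

Summing over the $2^m$ index sets yields $E[\rho^{w(S)}]\le2^m$. Moreover,

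$$E\Big[\frac1{\min(S\cup\{N\})}\Big]\le\frac1N+\sum_{\tau<N}\frac\epsilon\tau\le\epsilon\rho+\epsilon(1+L).$$

Since $L=\alpha_m\log\rho\le\alpha_m\rho$, we obtain $E[\chi(S)]\le C\epsilon\rho$.

Outside $G$ the squared error is at most $d^2$. Together with (8), this gives

$$E[(\hat M(t)-M(t))^2]\le CL^{2m}\epsilon\rho=CL^{2m}\epsilon^{1-1/a_m}. \qquad ∎$$

### 6.2 Proof of Theorem 2

In all lower bounds the noise is i.i.d. $N(0,\sigma^2)$ and independent of the market. Fix $t>1/\epsilon$, and index vectors by the lags $s=1,\dots,t-1$. Let $\Pi$ be the orthogonal projection onto the row space of $W_t$. The *risk* of a deterministic market history is $E[(2bp_t-M(t))^2]$ under that history.

**Lemma 2.** *Suppose that two deterministic histories differ by the vector $\Delta h$ before period $t$, and by $\Delta>0$ in period $t$. If $\Delta\|\Pi h\|\le\sigma$, then their risks sum to at least $\Delta^2/4$.*

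*Proof.* The two laws of the statistics have Kullback–Leibler divergence $\Delta^2\|\Pi h\|^2/(2\sigma^2)\le1/2$. By Pinsker's inequality they have common mass at least $1/2$. For any forecast, the two squared errors sum to at least $\Delta^2/2$. ∎

**Lemma 3.** *Let $t-1\ge\tau_{-1}>\tau_0>\dots>\tau_{m-1}>\tau_m=0$ be integers. There are $j\in\{0,\dots,m\}$ and a vector $h$, with entries in $[-1,1]$, such that:*

- *$h$ vanishes at lags above $\tau_{-1}$;*
- *$h$ is constant on $(\tau_i,\tau_{i-1}]$ for $0\le i<j$, and equals $1$ on $(0,\tau_{j-1}]$;*
- *$\|\Pi h\|^2\le4\tau_j$.*

*Proof.* The vectors that vanish above $\tau_{-1}$ and are constant on each of the blocks $(\tau_i,\tau_{i-1}]$, $0\le i\le m$, form a space of dimension $m+1$. It contains a nonzero $v$ with $\Pi v=0$. Scale $v$ so that an entry of largest modulus equals $1$, and let $j$ be the index of its block. Obtain $h$ from $v$ by setting the entries on $(0,\tau_j]$ equal to $1$. Then $\|\Pi h\|^2\le\|h-v\|^2\le4\tau_j$. ∎

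With the scales (5), define

$$I_i=\mathbb Z\cap(n_i/2,n_i]\quad(i<m),\qquad \delta=\min\Big\{\frac\sigma2,\frac d{4m+2}\Big\},\qquad \Delta_j=\frac\delta{\sqrt{n_j}}\quad(j\le m).$$

The sets $I_i$ are disjoint, and $|I_i|\ge n_i/4$. If $\tau_i\in I_i$ for $0\le i<m$, then the pair $(j,h)$ of Lemma 3 satisfies $\Delta_j\|\Pi h\|\le\sigma$.

We now take $\alpha_i=a_i$ and construct the market.

**Step 1: balanced partitions.** By (1), $a_i\le1+a_0+\dots+a_{i-1}$. By induction on $j$, every integer between $0$ and $a_0+\dots+a_{j-1}$ is therefore a subset sum of $a_0,\dots,a_{j-1}$. For each $j\le m$ we can thus fix a partition $\{0,\dots,j-1\}=J_j^+\cup J_j^-$ with

$$\sum_{i\in J_j^\pm}a_i\le a_j-1. \tag{9}$$

**Step 2: the dates.** Mark each lag independently with probability $\epsilon$. Call $I_i$ *hit* if it contains a marked lag. Since $\epsilon|I_i|\le1$,

$$P(I_i\text{ is hit})\ge\epsilon|I_i|/2\ge\rho^{-a_i}/8 .$$

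Choose $\tau_i$ uniformly among the marked lags of $I_i$ if there are any, and uniformly in $I_i$ otherwise. By symmetry, $(\tau_0,\dots,\tau_{m-1})$ is independent of which sets are hit.

**Step 3: the two histories.** Apply Lemma 3 with $\tau_{-1}=t-1$, and write

$$h(s)=h(t-1)+\sum_{i<j}\beta_i\mathbf 1(s\le\tau_i),\qquad|\beta_i|\le2 .$$

Then $h=h^+-h^-$, where

$$h^+(s)=h(t-1)+\sum_{i\in J_j^+}\beta_i\mathbf 1(s\le\tau_i),\qquad h^-(s)=-\sum_{i\in J_j^-}\beta_i\mathbf 1(s\le\tau_i).$$

Choose a sign by a fair coin. If all $I_i$ with $i\in J_j^\pm$ are hit, set $M(t-s)=\mu+\Delta_jh^\pm(s)$ for $s\ge1$, and keep the market constant from period $t-1$ on. Otherwise let $M\equiv\mu$.

Since $|h^\pm|\le2m+1$, the market stays in $\mathcal M$. It changes only at marked lags, so (3) holds.

**Step 4: the risk.** Condition on $(\tau_0,\dots,\tau_{m-1})$, which fixes $j$ and $h$. By (9), each of the two histories is selected with probability at least $\frac12 8^{-m}\rho^{1-a_j}$. They differ by $\Delta_jh$, and by $\Delta_j$ in period $t$. By Lemma 2, the conditional risk is at least

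$$\tfrac12\,8^{-m}\rho^{1-a_j}\cdot\frac{\delta^2}{4n_j}=8^{-m-1}\delta^2\epsilon\rho .$$

This bound does not depend on $j$, and $\epsilon\rho=\epsilon^{1-1/a_m}$. ∎

### 6.3 Proof of Theorem 3

Use (5) with $\alpha_i=2^i$, and define $I_i$ and $\Delta_j$ as in Section 6.2.

**Part (i).** Draw $J$ uniformly from $\{0,\dots,m\}$, once. Draw $M(1)$ uniformly from $[\mu-\Delta_J,\mu+\Delta_J]$. In each later period, independently with probability $\epsilon$, replace the market value by a fresh draw from this interval. This market satisfies (3).

Fix $t>1/\epsilon$. Say that there is a draw at lag $\tau$ if $M(t-\tau)$ is freshly drawn. Condition on the dates of the draws at lags above $N$, and let $\tau_{-1}$ be the smallest such lag. It exists because period 1 has a draw.

Lemma 3 assigns an index to each tuple in $I_0\times\dots\times I_{m-1}$. Some index $j$ is assigned to at least a fraction $1/(m+1)$ of the tuples. Call $(\tau_0,\dots,\tau_{j-1})$ *bad* if it is the initial part of such a tuple. At least a fraction $1/(m+1)$ of $I_0\times\dots\times I_{j-1}$ is bad.

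Consider the event that $J=j$ and that the draws at lags $0,\dots,N$ occur exactly at the lags of a bad tuple. Its probability is at least

$$\frac{(1-\epsilon)^{N+1}}{(m+1)^2}\prod_{i<j}\epsilon|I_i|\ \ge\ c\,\rho^{1-2^j}. \tag{10}$$

On this event, condition further on all draw dates up to period $t$, and on the market values at lags above $\tau_{-1}$. Any announced dates are now fixed. The last $j+1$ drawn values form a vector $\theta$ that is uniform on a cube of side $2\Delta_j$.

Let $h$ be a vector supplied by Lemma 3 for the bad tuple. Adding $\Delta_jh$ to the history translates each coordinate of $\theta$ by at most $\Delta_j$, and raises $M(t)$ by $\Delta_j$. The points of the cube whose translate also lies in the cube make up a fraction of at least $2^{-m-1}$.

Integrate Lemma 2 over these points. Each point of the cube is counted at most twice, so the conditional risk is at least $2^{-m-4}\Delta_j^2$.

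Multiplying by (10) and using $\Delta_j^2=\delta^2\epsilon\rho^{2^j}$ gives

$$\mathrm{Regret}_t(\Phi)\ge c\,\epsilon\rho=c\,\epsilon^{1-2^{-m}}$$

for every $t>1/\epsilon$. The bound on the long-run average follows.

**Part (ii).** Use the policy of Section 3.1 with $2^i$ in place of $a_i$, but select the true jump set $S$ whenever it fits. If it does not fit, estimate $\mu$.

In Step 2 of Section 6.1 we now have $S'=S$, and (7) is replaced by

$$w(S)\ge1+2+\dots+2^{j-1}=2^j-1.$$

This again gives $\chi(S)\ge1/n_j$. The rest of that proof is unchanged, and yields the bound $CL^{2m}\epsilon\rho$. ∎

### 6.4 Proof of Proposition 1

**Part (i).** Let $\rho=\epsilon^{-1/(2m+1)}\ge4$. The row space of $W_t$ is spanned by the indicators of the blocks between consecutive window lengths, counting $0$ as a length.

Suppose first that all lengths are at most $\rho^{2m}$. Apply Lemma 2 to two constant markets that differ by $\delta\rho^{-m}$. One of them has risk at least $c\rho^{-2m}=c\,\epsilon\rho$.

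Otherwise, at most $m-1$ windows have length at most $\rho^{2m}$. So there is an $i\in\{0,\dots,m-1\}$ with no window length in $(\rho^{2i},\rho^{2i+2}]$. Let $N'\le\rho^{2i}$ and $N''>\rho^{2i+2}$ be the adjacent lengths.

For $\tau\le\rho^{2i+1}$, let $h_\tau$ be the indicator of the lags $1,\dots,\tau$. Then

$$\|\Pi h_\tau\|^2\le N'+\frac{((\tau-N')^+)^2}{N''-N'}\le N'+\frac{\tau^2}{N''}\le2\rho^{2i}.$$

Give probability $\epsilon$ to each of the histories $\mu+\delta\rho^{-i}h_\tau$, $1\le\tau\le\rho^{2i+1}$, continued without further change. Give the remaining probability, which exceeds $1/2$, to the constant history $\mu$. This market satisfies (3). By Lemma 2 its risk is at least

$$\epsilon\lfloor\rho^{2i+1}\rfloor\,\delta^2\rho^{-2i}/4\ge c\,\epsilon\rho .$$

**Part (ii).** Use (5) with $\alpha_i=i+1$. Draw $\tau_i$ uniformly from $I_i$, independently, and apply Lemma 3 with $\tau_{-1}=t-1$. With probability $\rho^{-j}/4$ use the history $\mu+\Delta_jh$, continued without further change. Otherwise use the constant history $\mu$.

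A change at a lag in $I_i$ requires $j\ge i+1$. A given such lag therefore carries a change with probability at most $\rho^{-i-1}/(4|I_i|)\le\epsilon$. By Lemma 2, the risk given the $\tau_i$ is at least

$$\rho^{-j}\Delta_j^2/16=\delta^2\epsilon\rho/16=c\,\epsilon^{1-1/(m+1)}.\qquad ∎$$
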